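\documentclass[12pt]{article}

\usepackage{amsmath, amssymb, amsfonts, amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Wc}{\mathcal{W}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title{Highly Neighborly Atomic Sets Can Need Linearly Many Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen proved that recovering signals that are $s$-sparse in an $s$-even set of $N$ atoms in $\R^d$ takes $\Omega(s\ln(N/s))$ measurements. We show that the true number can be of order $d$, even for $s=1$ and for atoms that are $k$-even with $k$ a power of $d$. For large $d$ and every $k\leq(d/\ln^4d)^{2/5}$, we construct atomic sets with the stable null space property of order $k$ for which every sensing matrix needs $\Omega(d)$ rows. This holds for atomic norm minimization and for any decoder with a fixed stability constant. Such sets must have $e^{\Omega(k)}$ atoms, and they do not exist when $k/\sqrt d\to\infty$. For fixed sparsity and fixed null space constant, we also determine the worst-case number of measurements up to a factor $O(\ln d)$: it is $\min\{d,(d/k)\ln N\}$, provided $N\geq d^C$, $2s\leq k\leq d/(C\ln^4d)$, and either $k\leq(d/\ln^4d)^{1/3}$ or $\ln N\leq\sqrt{d/k}/\ln d$.
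\end{abstract}

\section{Introduction}
Let $\Wc=\{w_1,\dots,w_N\}$ be a finite spanning subset of $\R^d$, called an \emph{atomic set}, and let $W$ be the matrix with columns $w_j$. Its \emph{atomic norm} \cite{C12} is
$$\|z\|_\Wc:=\min\{\|x\|_1: Wx=z\},$$
with unit ball $B_\Wc=\conv(\Wc\cup-\Wc)$. We write $\Sigma_{\Wc,s}$ for the linear combinations of at most $s$ atoms, and $\sigma_{\Wc,s}(z)$ for the distance from $z$ to $\Sigma_{\Wc,s}$ in this norm.

Following Chen \cite{Ch22}, we consider two requirements on a sensing matrix $A\in\R^{m\times d}$. It gives \emph{exact recovery of order $s$} if each $z_0\in\Sigma_{\Wc,s}$ is the only solution of
\begin{equation}\tag{$\text{P}_\Wc$}
\min_{z\in\R^d}\|z\|_\Wc\quad\text{ subject to }\quad Az=Az_0.
\end{equation}
It gives \emph{$C_0$-stable recovery of order $s$} if some map $\Delta:\R^m\to\R^d$ satisfies
\begin{equation}\label{equ:stable}
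\|z-\Delta(Az)\|_\Wc\leq C_0\,\sigma_{\Wc,s}(z)\quad\text{ for all }z\in\R^d.
\end{equation}

The set $\Wc$ is \emph{$k$-even} if $\|\sum_{j\in T}\pm w_j\|_\Wc=|T|$ for all $|T|\leq k$ and all signs. For $0<\rho\leq1$, it has the \emph{$(k,\rho)$ null space property} ($(k,\rho)$-NSP) if
$$\|x_T\|_1\leq\rho\|x_{T^c}\|_1\quad\text{ whenever }Wx=0\text{ and }|T|\leq k.$$
The case $\rho=1$ is the same as being $k$-even. The case $\rho<1$, the \emph{stable} NSP, makes $B_\Wc$ a \emph{$k$-neighborly} centrally symmetric polytope: any $k$ vertices without an antipodal pair are the vertices of a face \cite{LN06}. Both facts follow from Lemma \ref{lem:dual}.

By \cite[Theorems 3.4 and 3.5]{Ch22}, either kind of recovery needs $\Omega(s\ln(N/s))$ measurements when $\Wc$ is $s$-even. We ask how many measurements such a set can really need, and how much it helps if $\Wc$ is $k$-even for some $k$ far larger than $s$. The matrix $A$ may be designed with full knowledge of $\Wc$.

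\subsection{Notations}
$\Nc(A)$ is the null space of $A$, and $[n]=\{1,\dots,n\}$. The vector $x_T$ agrees with $x$ on $T$ and vanishes elsewhere. We abbreviate
\begin{equation}\label{equ:lb}
\ell:=\frac{\ln N}{\ln d},\qquad b:=\frac{d}{k\ln^4d}.
\end{equation}

\subsection{Examples}
\begin{example}[Well Conditioned Frames]
If $W$ has the restricted isometry property of order $2s$ with a small constant, then $O(s\ln(eN/s))$ random measurements suffice \cite{RSV08}. So Chen's bound is attained by the best atomic sets.
\end{example}

\begin{example}[Two Orthogonal Bases]\label{exa:had}
Let $H$ be a $d\times d$ Hadamard matrix with columns $h_j$, let $9k^2\leq d$, and take $W=[I,\frac{3k}{d}H]$. A null vector $x=(x',x'')$ satisfies $x'=-\frac{3k}dHx''$ and $x''=-\frac1{3k}H^Tx'$. Hence $\|x\|_\infty\leq\|x\|_1/(3k)$, and the $(k,\frac12)$-NSP holds.

Let $P$ be the orthogonal projection onto $\Nc(A)^\perp$. Taking a trace, we find $j$ with $\|Ph_j\|_2^2\leq m$. The atom $\frac{3k}dh_j$ has the same measurements as $\frac{3k}dPh_j$, whose atomic norm is at most $3k\sqrt{m/d}$. Thus exact recovery of order 1 requires $m\geq d/(9k^2)$. This is the trace argument used for $\ell_2$ instance optimality in \cite{CDD09}. It gives a bound of order $d$ only when $k$ is bounded.
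\end{example}

\subsection{Contributions and Organizations}
The main contribution is a lower bound for a single atom. Fix $\rho<1$ and $C_0$, and assume that $\ell$ and $b$ exceed a constant. Theorem \ref{thm:lower} provides a set of at most $N$ atoms with the $(k,\rho)$-NSP for which exact or $C_0$-stable recovery of order 1 requires
\begin{equation}\label{equ:intro}
m\geq c\,\frac dk\,\min\{k,\ \ell,\ (\ell b)^{1/3},\ b^{2/3}\}.
\end{equation}
With enough atoms, this is of order $d$ for all $k\leq(d/\ln^4d)^{2/5}$. Geometrically, there are $k$-neighborly centrally symmetric $d$-polytopes, with $k$ this large, that lose a vertex under every projection of rank below $cd$ (Corollary \ref{cor:poly}).

The second contribution is an upper bound with no assumption on the conditioning of $W$. For fixed $s$, Theorem \ref{thm:upper} shows that $O((d/k)\ln N)$ measurements give stable recovery for every $k$-even set with $k\geq2s$. They give exact recovery under the $(k,\rho)$-NSP with fixed $\rho<1$. The two bounds agree up to $O(\ln d)$ whenever $\min\{k,\ell\}\leq\sqrt b$ (Corollary \ref{cor:sharp}). Outside this range a gap remains, which Remark \ref{rem:open} describes.

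The least number of measurements for a given frame is question Q3 of the survey \cite{CKW24}. For full spark frames, the NSP of $W$ is necessary for exact recovery from fewer than $d$ measurements \cite{CWW14}. The closest result in the converse direction is \cite[Theorem 3.3]{CCL18}, on the basis of which the bound of \cite[Corollary 5.6]{Ch22} is described there as achievable. That theorem uses $O(s\ln(N/s))$ subgaussian measurements, but its constant depends on the column norms and on a restricted singular value of $W$. It is also known that the NSP does not imply the restricted isometry property in any coordinates \cite{CCW16}. Neither result limits what a general sensing matrix can do. We know of no earlier lower bound that multiplies $d/k$ by a growing function of $N$.

Our construction uses independent random normed spaces together with a net of operators, a method that goes back to Gluskin \cite{Gl81}. Quotients of $\ell_1$-sums of small spaces appear in the work of Szarek and Tomczak-Jaegermann \cite{ST04}, where the aim is to preserve a summand. Here we need every quotient of small dimension to shorten an atom. Other borrowed ideas are credited where they are used.

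Section \ref{sec:cond} collects two elementary facts. Section \ref{sec:min} proves the lower bound and Section \ref{sec:gauss} the upper bound. Section \ref{sec:cor} combines them. Auxiliary proofs are in the Appendix.

\section{Recovery Conditions}\label{sec:cond}
\begin{definition}
Let $T\subset[N]$ and $\xi\in\{\pm1\}^T$. A vector $y\in\R^d$ is a \emph{$\rho$-certificate} for $(T,\xi)$ if $\ip y{w_j}=\xi_j$ for $j\in T$ and $|\ip y{w_j}|\leq\rho$ for $j\notin T$.
\end{definition}

The following duality is standard. A proof is in the Appendix.

\begin{lemma}\label{lem:dual}
$\Wc$ has the $(k,\rho)$-NSP if and only if every $(T,\xi)$ with $|T|\leq k$ has a $\rho$-certificate. For $\rho=1$, this holds if and only if $\Wc$ is $k$-even.
\end{lemma}

In particular, all atoms of such a set have atomic norm 1. The lower bound will use only the following weak consequence of recovery.

\begin{definition}
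Let $0<\lambda\leq1$. The matrix $A$ is \emph{$\lambda$-norming} if $\|w+z\|_\Wc\geq\lambda\|w\|_\Wc$ for every $w\in\Wc$ and every $z\in\Nc(A)$.
\end{definition}

\begin{lemma}\label{lem:norming}
Let $s\geq1$. If $A$ gives exact recovery of order $s$, then it is $1$-norming. If it gives $C_0$-stable recovery of order $s$, then it is $\frac1{C_0+1}$-norming.
\end{lemma}
\begin{proof}
The first claim is immediate. For the second, let $w\in\Wc$ and $z\in\Nc(A)$. By \eqref{equ:stable}, $\Delta(A(w+z))=\Delta(Aw)=w$. Applying \eqref{equ:stable} to $w+z$ gives $\|z\|_\Wc\leq C_0\|w+z\|_\Wc$. Hence $\|w\|_\Wc\leq(C_0+1)\|w+z\|_\Wc$.
\end{proof}

\section{Minimum Number of Measurements}\label{sec:min}
Throughout this section, $0<\rho<1$ and $0<\lambda\leq1$ are fixed, and constants may depend on them. Recall $\ell$ and $b$ from \eqref{equ:lb}.

\begin{theorem}\label{thm:lower}
There is $C=C(\rho,\lambda)$ with the following property. If $d\geq3$, $k\geq1$, $\ell\geq C$ and $b\geq C$, then there is an atomic set in $\R^d$ with at most $N$ atoms and the $(k,\rho)$-NSP, for which every $\lambda$-norming matrix $A\in\R^{m\times d}$ satisfies
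$$m\geq\frac1C\cdot\frac dk\,\min\{k,\ \ell,\ (\ell b)^{1/3},\ b^{2/3}\}.$$
\end{theorem}

We obtain it by optimizing the two parameters in the next statement.

\begin{theorem}\label{thm:param}
There is $c_0=c_0(\rho,\lambda)\in(0,1)$ with the following property. Let $d\geq3$, $k\geq1$, $p\geq1$ and $t\geq4$ be integers with
\begin{equation}\label{equ:pt}
pt\leq16k,\qquad p^2t\leq c_0b,\qquad pt^2\leq c_0b.
\end{equation}
Then there is an atomic set in $\R^d$ with at most $d^{pt^2/c_0}$ atoms and the $(k,\rho)$-NSP, for which every $\lambda$-norming matrix has $m\geq2^{-19}pt\,d/k$ rows.
\end{theorem}

The idea is as follows. We split half of the space into blocks and spread each of $d^5$ special atoms over a few random blocks. Any $k$ special atoms overlap little, which gives the NSP. On the other hand, if $A$ has few rows, then the measurements of most directions in a typical block can be reproduced from one small set of blocks. Doing so turns some special atom into a vector that is nearly orthogonal to all the random directions. We add auxiliary atoms so that such vectors have small atomic norm.

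\subsection{A Random System of Unit Vectors}
Assume \eqref{equ:pt}, and set
$$n=d^5,\quad D=2\lceil3\log_2d\rceil,\quad K=D\Big\lceil\frac{2^{10}k}t\Big\rceil,\quad\beta=\Big\lfloor\frac d{2K}\Big\rfloor,\quad q=pD,$$
$$\mu=\sqrt{\frac{40\ln d}\beta},\qquad\theta=\frac{16t}\rho,\qquad\eta=\frac\lambda{16\theta\sqrt p}.$$
Since $d\geq b\geq4/c_0$, we may assume that $d$ is large by taking $c_0$ small. In particular $D\leq11\ln d$ and $nD\leq d^6$. From $pt\leq16k$ we get $q\leq K\leq2^{11}kD/t$. For small $c_0$ this gives $2K\leq d$, and hence
\begin{equation}\label{equ:beta}
\beta\geq\frac{dt}{2^{13}kD}.
\end{equation}
It follows that $(\theta\mu pD)^2\leq C\rho^{-2}p^2t/b$ with an absolute constant $C$. So for small $c_0$,
\begin{equation}\label{equ:small}
7\theta\mu pD\leq\lambda/2,\quad\text{ and in particular }\quad t\mu\leq\rho/4.
\end{equation}

Let $E=E_1\oplus\dots\oplus E_K$ be an orthogonal sum of copies of $\R^\beta$, called \emph{blocks}. We write $z_c$ for the component of $z$ in $E_c$, and $E_\Gamma=\bigoplus_{c\in\Gamma}E_c$. For each $j=(e,i)\in[n]\times[D]$, independently, pick a uniformly random block and then a uniformly random vector $u_j\in\{\pm\beta^{-1/2}\}^\beta$ in that block. These unit vectors define a norm on $E$ by
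$$\|z\|_E:=\sum_{c=1}^K\Big(\max_j|\ip{z_c}{u_j}|+\eta\|z_c\|_2\Big).$$
Note that $\|z\|_E\leq2\sqrt d\,\|z\|_2$.

The first lemma combines incoherence with an expansion property of the kind used for sparse sensing matrices \cite{BGIKS08}. Its proof is in the Appendix.

\begin{lemma}\label{lem:exp}
With probability at least $1-3/d$, both of the following hold.

(a) $|\ip{u_j}{u_{j'}}|\leq\mu$ for all $j\neq j'$.

(b) For every $T\subset[n]$ with $|T|\leq k$, there are sets $I_e\subset[D]$ of size $D/2$ such that each block contains $u_{e,i}$ for at most $t$ pairs $(e,i)$ with $e\in T$, $i\in I_e$.
\end{lemma}

Next we replace sensing matrices by a bounded class of operators. Let $\Rc$ consist of the linear maps $R:E\to E$ for which there is $\Gamma\subset[K]$ with $|\Gamma|=q$ such that
\begin{enumerate}
\item[(R1)] $R(E_c)\subset E_{\Gamma\cup\{c\}}$ for every $c$;
\item[(R2)] $\|Ru\|_2\leq\|u\|_2$ and $\ip{Ru}u\geq0$ whenever $u$ lies in a single block;
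\item[(R3)] $\tr R\leq K\beta/50$.
\end{enumerate}

\begin{lemma}\label{lem:R}
If $A:E\to\R^m$ is linear and $m\leq q\beta/50$, then $AR=A$ for some $R\in\Rc$.
\end{lemma}
\begin{proof}
For $\Lambda\subset[K]$, let $P_\Lambda$ be the orthogonal projection of $E_\Lambda$ onto the orthogonal complement of $\Nc(A)\cap E_\Lambda$ in $E_\Lambda$. Then $AP_\Lambda=A$ on $E_\Lambda$, and $\tr P_\Lambda\leq m$. For $|\Gamma|=q$, define $R_\Gamma$ block by block:
$$R_\Gamma u=P_{\Gamma\cup\{c\}}u\quad\text{ for }u\in E_c.$$
This map satisfies $AR_\Gamma=A$, (R1) and (R2).

Let $\tau(\Lambda,c)$ be the trace of the diagonal block of $P_\Lambda$ at $c$, so that $\sum_{c\in\Lambda}\tau(\Lambda,c)\leq m$. Then
$$\tr R_\Gamma\leq m+\sum_{c\notin\Gamma}\tau(\Gamma\cup\{c\},c).$$
A uniformly random pair $(\Gamma,c)$ with $c\notin\Gamma$ is the same as a uniformly random set $\Lambda=\Gamma\cup\{c\}$ of size $q+1$ with a uniformly random element $c$. Therefore the average of $\tr R_\Gamma$ over $\Gamma$ is at most
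$$m+(K-q)\frac m{q+1}\leq\frac{Km}q\leq\frac{K\beta}{50}.$$
So some $\Gamma$ satisfies (R3).
\end{proof}

The following lemma is the main step.

\begin{lemma}\label{lem:key}
With probability at least $1/2$, the following holds. For every $R\in\Rc$ there are $e\in[n]$ and $\gamma_1,\dots,\gamma_D\in\R$ such that
\begin{equation}\label{equ:key}
\Big\|\frac1D\sum_{i=1}^D\big(u_{e,i}-\gamma_i(u_{e,i}-Ru_{e,i})\big)\Big\|_E\leq7\mu pD+4\eta\sqrt p.
\end{equation}
\end{lemma}
\begin{proof}
By (R2), members of $\Rc$ have operator norm at most $\sqrt K\leq\sqrt d$. A volume comparison gives a $d^{-3}$-net $\Rc_0\subset\Rc$ in operator norm with $|\Rc_0|\leq d^{4d^2}$. We prove two facts for each $R_0\in\Rc_0$.

First, put $\tau_j=\ip{R_0u_j}{u_j}\geq0$. When $\tau_j\leq1/2$, put
$$z^j=\frac{R_0u_j-\tau_ju_j}{1-\tau_j},$$
so that $\ip{z^j}{u_j}=0$ and $\|z^j\|_2\leq2$. Call $e\in[n]$ \emph{good} if $\tau_{e,i}\leq1/2$ for all $i\in[D]$ and $\|\sum_iz^{e,i}\|_2^2\leq8D$.

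By (R3), $\E\tau_j=\tr R_0/(K\beta)\leq1/50$. By Markov's inequality, the first condition has probability at least $(24/25)^D\geq1/d$. Conditionally on it, the vectors $z^{e,i}$ are independent. They are also symmetric, because replacing $u_j$ by $-u_j$ preserves $\tau_j$ and reverses $z^j$. Hence the conditional mean of $\|\sum_iz^{e,i}\|_2^2$ is at most $4D$, and $e$ is good with probability at least $1/(2d)$. These events are independent for different $e$. By Chernoff's bound, at least $d^4/4$ indices are good, except with probability $\exp(-d^4/16)$.

Second, form a graph on $[n]\times[D]$ by joining $j\neq j'$ when $|\ip{R_0u_j}{u_{j'}}|>\mu$ or $|\ip{R_0u_{j'}}{u_j}|>\mu$. Given $u_j$ and the block of $u_{j'}$, both inner products are Rademacher sums of variance at most $1/\beta$, by (R2). By Hoeffding's inequality, the conditional probability of the edge is at most $4\exp(-\beta\mu^2/2)=4d^{-20}$.

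The vertices of a forest can be ordered so that each has at most one earlier neighbor. So a fixed forest with $d^2$ edges lies in the graph with probability at most $(4d^{-20})^{d^2}$. There are at most $d^{12d^2}$ such forests. Except with probability $(4d^{-8})^{d^2}$, the graph contains none of them, and then it has fewer than $2d^2$ non-isolated vertices.

A union bound shows that, with probability at least $1/2$, both facts hold for all $R_0\in\Rc_0$. Since $d^4/4>2d^2$, each $R_0\in\Rc_0$ then has a good index $e$ whose vertices $(e,i)$ are all isolated.

Now let $R\in\Rc$. Choose $R_0\in\Rc_0$ within $d^{-3}$ of $R$, and choose such an $e$. Put $\gamma_i=1/(1-\tau_{e,i})\in[1,2]$. Then
\begin{equation}\label{equ:split}
u_{e,i}-\gamma_i(u_{e,i}-Ru_{e,i})=z^{e,i}+\gamma_i(R-R_0)u_{e,i}.
\end{equation}
The last term has $\|\cdot\|_E$-norm at most $4d^{-5/2}\leq\mu$.

The failure probabilities above tend to zero with $d$, so we may also assume Lemma \ref{lem:exp}(a) while keeping probability at least $1/2$. Together with isolation, it gives
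$$|\ip{z^{e,i}}{u_j}|\leq2(\mu+\mu/2)=3\mu\quad\text{ for }j\neq(e,i).$$
For $j=(e,i)$ the inner product is zero. By (R1), each $z^{e,i}$ is supported on at most $q+1$ blocks, and their sum on at most $q+D\leq2q$ blocks. We use the triangle inequality for the first part of $\|\cdot\|_E$ and Cauchy--Schwarz for the second:
$$\Big\|\frac1D\sum_iz^{e,i}\Big\|_E\leq3\mu(q+1)+\frac\eta D\sqrt{2q}\sqrt{8D}\leq6\mu pD+4\eta\sqrt p.$$
With \eqref{equ:split}, this proves \eqref{equ:key}.
\end{proof}

\subsection{The Atomic Set}
\begin{proof}[Proof of Theorem \ref{thm:param}]
Fix vectors $u_j$ that satisfy the conclusions of Lemmas \ref{lem:exp} and \ref{lem:key}. The special atoms will come from
$$v_e=\frac\theta D\sum_{i=1}^Du_{e,i},\qquad e\in[n].$$

\emph{Auxiliary atoms.} Apply Lemma \ref{lem:cover} of the Appendix in each block, and let $\Gc$ be the union of the resulting sets. Then $|\Gc|\leq Cd^{30/\eta^2}$. Each $g\in\Gc$ lies in one block and has $|\ip g{u_j}|\leq2$ for all $j$. Since $\|\cdot\|_E$ is a sum over the blocks,
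\begin{equation}\label{equ:contain}
\{z\in E:\|z\|_E\leq1\}\subset\conv\Gc.
\end{equation}

The set $\Gc$ need not be $k$-even. We repair this by writing each $g$ as an average of $r=\lceil8k/\rho\rceil$ atoms that differ in additional coordinates. Let $\Pi$ be the operator on $\R^{\Gc\times[r]}$ that averages over the second index. By the standard results on random matrices \cite[Theorems 6.13 and 9.2]{FR13}, there is a matrix $\Phi$ with at most $Ck\ln(er|\Gc|)$ rows such that
$$\|x_T\|_1\leq\frac\rho{16}\|x\|_1\quad\text{ for }x\in\Nc(\Phi),\ |T|\leq k.$$
Let $f_{g,a}$, for $(g,a)\in\Gc\times[r]$, be the columns of $\Phi(I-\Pi)$, and let $F$ be their span. Then $\sum_af_{g,a}=0$ for every $g$. In $E\oplus F$ take the atoms
$$(v_e,0)\quad(e\in[n]),\qquad\qquad(g,f_{g,a})\quad(g\in\Gc,\ a\in[r]).$$
Each $(g,0)$ is an average of atoms. By \eqref{equ:contain}, the atoms span $E\oplus F$.

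Since $\eta^{-2}=2^{16}pt^2/(\rho\lambda)^2$, we have $n+r|\Gc|+d\leq d^{Cpt^2}$. By \eqref{equ:pt}, $\dim F\leq Ckpt^2\ln d\leq d/2$ for small $c_0$. Also $\dim E\leq d/2$. We embed $E\oplus F$ in $\R^d$ and add a basis of a complement as further atoms. The resulting set $\Wc$ has at most $d^{pt^2/c_0}$ atoms for small $c_0$, and by \eqref{equ:contain},
\begin{equation}\label{equ:dom}
\|(z,0)\|_\Wc\leq\|z\|_E\quad\text{ for }z\in E.
\end{equation}

\emph{The null space property.} A null vector of $W$ vanishes on the atoms of the complement. Its other coordinates $(\alpha,x)$ satisfy
\begin{equation}\label{equ:null}
\sum_e\alpha_ev_e+\sum_{g,a}x_{g,a}\,g=0,\qquad\Phi(x-\Pi x)=0.
\end{equation}
Let $T\subset[n]$ and $T'\subset\Gc\times[r]$ have at most $k$ elements each. We have $\|x-\Pi x\|_1\leq2\|x\|_1$ and $\|\Pi x\|_\infty\leq\|x\|_1/r$. So the second equation gives
\begin{equation}\label{equ:x}
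\|x_{T'}\|_1\leq\frac\rho8\|x\|_1+\frac kr\|x\|_1\leq\frac\rho4\|x\|_1.
\end{equation}

Choose signs $\xi_e$ with $\xi_e\alpha_e=|\alpha_e|$, take the sets $I_e$ from Lemma \ref{lem:exp}(b), and put
$$y=\frac2\theta\sum_{e\in T}\xi_e\sum_{i\in I_e}u_{e,i}.$$
At most $t$ terms of this sum lie in any one block. Hence $|\ip yg|\leq4t/\theta=\rho/4$ for $g\in\Gc$. By Lemma \ref{lem:exp}(a), $\ip y{v_e}$ is within $2t\mu\leq\rho/2$ of $\xi_e$ if $e\in T$, and of $0$ otherwise. Pairing $y$ with the first equation in \eqref{equ:null} yields
$$\|\alpha_T\|_1\leq\frac\rho2\|\alpha\|_1+\frac\rho4\|x\|_1.$$
Adding \eqref{equ:x}, we see that any $k$ coordinates carry at most a fraction $\rho/2$ of the $\ell_1$ norm of a null vector. This implies the $(k,\rho)$-NSP.

\emph{The number of measurements.} Suppose that $A$ has $m\leq q\beta/50$ rows. Apply Lemma \ref{lem:R} to its restriction to $E$, and then apply Lemma \ref{lem:key} to the resulting $R$. Put
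$$z=-\frac\theta D\sum_{i=1}^D\gamma_i(u_{e,i}-Ru_{e,i}).$$
Then $(z,0)\in\Nc(A)$. By \eqref{equ:dom}, \eqref{equ:key} and \eqref{equ:small},
$$\|(v_e+z,0)\|_\Wc\leq\theta(7\mu pD+4\eta\sqrt p)\leq\frac\lambda2+\frac\lambda4<\lambda.$$
The atom $(v_e,0)$ has norm 1, so $A$ is not $\lambda$-norming. Finally, \eqref{equ:beta} gives $q\beta/50\geq2^{-19}pt\,d/k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Put $X=c_0\min\{\ell,b\}/128$ and $Y=c_0b/128$. For large $C$ we have $1\leq X\leq Y$. Let
$$h=\min\{k,X,(XY)^{1/3}\},\qquad t_0=\max\{1,h^2/Y\}.$$
Then $1\leq t_0\leq h$. The integers $p=\lceil h/t_0\rceil$ and $t=4\lceil t_0\rceil$ satisfy
$$h\leq pt\leq16h\leq16k,\qquad p^2t\leq\frac{32h^2}{t_0}\leq32Y,\qquad pt^2\leq128ht_0\leq128X.$$
Thus \eqref{equ:pt} holds and $d^{pt^2/c_0}\leq d^\ell=N$. Theorem \ref{thm:param} gives $m\geq2^{-19}hd/k$. It remains to note that $h\geq\frac{c_0}{128}\min\{k,\ell,(\ell b)^{1/3},b^{2/3}\}$.
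\end{proof}

\section{Gaussian Measurements}\label{sec:gauss}
We now show that Gaussian measurements, with a covariance adapted to $\Wc$, always achieve the order $(d/k)\ln N$ for fixed $s$.

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ with the following property. Let $\Wc\subset\R^d$ have $N$ atoms, and let $k\leq d$. In each case below there is a covariance matrix $Q$ such that a matrix $A$ with $m$ independent $N(0,Q)$ rows satisfies the conclusion with probability at least $1-e^{-m/32}$.

(a) If $\Wc$ has the $(k,\rho)$-NSP with $\rho<1$, $s\leq k$, and $m\geq C\frac{2^ss}{(1-\rho)^2}\frac dk\ln(2N)$, then $A$ gives exact recovery of order $s$.

(b) If $\Wc$ is $k$-even, $2s\leq k$, and $m\geq C4^ss\,\frac dk\ln(2N)$, then $A$ gives $8$-stable recovery of order $s$.
\end{theorem}

The covariance comes from an energy increment argument, similar to the one behind the dimension-free Helly theorem of \cite{ABMT20}. Write $\|z\|_Q=(z^TQz)^{1/2}$.

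\begin{lemma}\label{lem:Q}
Let $\Wc$ have the $(k,\rho)$-NSP with $\rho\leq1$, and let $s\leq k\leq d$. There is a positive definite $Q$ such that $\|w_j\|_Q^2\leq3sd/k$ for all $j$, and every $(S,\zeta)$ with $|S|\leq s$ has a $\rho$-certificate $y$ satisfying
$$\ip yz^2\leq2^{s+1}\|z\|_Q^2\quad\text{ for all }z\in\R^d.$$
\end{lemma}
\begin{proof}
The statement is invariant under invertible linear maps. By John's theorem \cite{J48}, we may assume that $B_\Wc$ lies between the Euclidean balls of radii $d^{-1/2}$ and $1$. Then $\|w_j\|_2\leq1$, and every certificate has $\|y\|_2^2\leq d$.

Let $\xi$ be uniform on $\{\pm1\}^N$. For $|T|\leq k$, let $y^T$ be the $\rho$-certificate for $(T,\xi_T)$ of least Euclidean norm, and put $\Psi(T)=\E\|y^T\|_2^2\in[0,d]$.

Let $T\subset T'$ with $|T'|\leq k$. Then $\E[y^{T'}\mid\xi_T]$ is a $\rho$-certificate for $(T,\xi_T)$, since it is orthogonal to the atoms indexed by $T'\setminus T$. The certificates form a convex set, so minimality of $y^T$ gives $\E\ip{y^{T'}-y^T}{y^T}\geq0$. Therefore
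\begin{equation}\label{equ:pyth}
\E\|y^{T'}-y^T\|_2^2\leq\Psi(T')-\Psi(T).
\end{equation}

Start from $T=\emptyset$. As long as adding at most $s$ indices raises $\Psi$ by more than $2sd/k$, add them. This happens fewer than $\lfloor k/s\rfloor$ times, because $\lfloor k/s\rfloor\cdot2sd/k\geq d$. We end with $|T|\leq k-s$ and
$$\Psi(T\cup S)-\Psi(T)\leq2sd/k\quad\text{ for all }|S|\leq s.$$
Define $Q$ by
$$\|z\|_Q^2=\E\ip{y^T}z^2+\frac{2sd}k\|z\|_2^2.$$
Then $\|w_j\|_Q^2\leq1+2sd/k\leq3sd/k$.

Given $(S,\zeta)$, the vector $y=\E[y^{T\cup S}\mid\xi_S=\zeta]$ is a $\rho$-certificate for it. The conditioning event has probability at least $2^{-s}$. By Jensen's inequality and \eqref{equ:pyth},
\begin{align*}
\ip yz^2&\leq2^s\,\E\ip{y^{T\cup S}}z^2\\
&\leq2^{s+1}\big(\E\ip{y^T}z^2+\E\|y^{T\cup S}-y^T\|_2^2\,\|z\|_2^2\big)\leq2^{s+1}\|z\|_Q^2.\qedhere
\end{align*}
\end{proof}

We use Gordon's escape theorem \cite{Go88} in the following form. Let $G$ be an $m\times d$ standard Gaussian matrix, and let $V$ be a subset of the unit sphere with Gaussian width $\omega(V)=\E\sup_{x\in V}\ip gx$, where $g\sim N(0,I)$. Then for $a>0$, with probability at least $1-e^{-a^2/2}$,
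$$\inf_{x\in V}\|Gx\|_2\geq\sqrt{m-1}-\omega(V)-a.$$

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Take $Q$ from Lemma \ref{lem:Q} and $A=GQ^{1/2}$. Fix $0<\delta<1$, put $\kappa=2^{(s+1)/2}/\delta$, and let
$$V=\{Q^{1/2}z:\|z\|_Q=1,\ \|z\|_\Wc\leq\kappa\}.$$
This set lies in the convex hull of $2N$ vectors of length at most $\kappa\sqrt{3sd/k}$. Hence $\omega(V)\leq\kappa\sqrt{6(sd/k)\ln(2N)}$. If
$$m\geq192\,\delta^{-2}\,2^ss\,\frac dk\ln(2N),$$
then $\omega(V)\leq\sqrt m/4$. Gordon's theorem with $a=\sqrt m/4$ shows that $\Nc(G)$ misses $V$ with probability at least $1-e^{-m/32}$. On this event $\|z\|_Q\leq\|z\|_\Wc/\kappa$ on $\Nc(A)$, so the certificates of Lemma \ref{lem:Q} satisfy
\begin{equation}\label{equ:almost}
|\ip yz|\leq\delta\|z\|_\Wc\quad\text{ for }z\in\Nc(A).
\end{equation}

(a) Take $\delta=(1-\rho)/3$. Let $x\in\Nc(AW)$ and $|S|\leq s$. Applying \eqref{equ:almost} to $z=Wx$ and the certificate for the signs of $x_S$ gives $\|x_S\|_1-\rho\|x_{S^c}\|_1\leq\delta\|x\|_1$. That is,
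$$\|x_S\|_1\leq\frac{1+2\rho}{2+\rho}\|x_{S^c}\|_1.$$
The constant is less than 1. So every $s$-sparse $x_0$ is the unique vector of least $\ell_1$ norm with $AWx=AWx_0$, and this implies exact recovery of $Wx_0$.

(b) Use the above with $\rho=1$, $\delta=1/2$, and $2s$ in place of $s$. Let $z\in\Nc(A)$, and let $v=Wx$ with $x$ supported on at most $2s$ indices. With $y$ the certificate for the signs of $x$,
$$\|v\|_\Wc\leq\|x\|_1=\ip yv\leq\tfrac12\|z\|_\Wc+\|z-v\|_\Wc.$$
Hence $\|z\|_\Wc\leq4\|z-v\|_\Wc$, and so $\|z\|_\Wc\leq4\sigma_{\Wc,2s}(z)$ on $\Nc(A)$.

As in \cite{CDD09}, let $\Delta(Az_0)$ be a minimizer $\hat z$ of $\sigma_{\Wc,s}$ on $z_0+\Nc(A)$. One exists because $\Sigma_{\Wc,s}$ is a finite union of subspaces. Then
$$\|z_0-\hat z\|_\Wc\leq4\big(\sigma_{\Wc,s}(z_0)+\sigma_{\Wc,s}(\hat z)\big)\leq8\sigma_{\Wc,s}(z_0),$$
as required.
\end{proof}

\section{Worst-Case Atomic Sets and Neighborly Polytopes}\label{sec:cor}
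Consider atomic sets in $\R^d$ with at most $N$ atoms. Let $M_{\rm ex}$ be the least $m$ such that every such set with the $(k,\rho)$-NSP admits exact recovery of order $s$ from $m$ measurements. Let $M_{\rm st}$ be the least $m$ such that every such $k$-even set admits $8$-stable recovery of order $s$ from $m$ measurements.

\begin{corollary}\label{cor:sharp}
Fix $s\geq1$ and $0<\rho<1$. There is $C=C(s,\rho)$ such that, if $d\geq3$, $k\geq2s$, $\ell\geq C$, $b\geq C$ and $\min\{k,\ell\}\leq\sqrt b$, then both $M=M_{\rm ex}$ and $M=M_{\rm st}$ satisfy
$$\frac1C\min\Big\{d,\ \frac dk\cdot\frac{\ln N}{\ln d}\Big\}\leq M\leq C\min\Big\{d,\ \frac dk\ln N\Big\}.$$
\end{corollary}
\begin{proof}
The upper bound follows from Theorem \ref{thm:upper} and the choice $A=I$. For the lower bound, use Theorem \ref{thm:lower} with $\lambda=1/9$, and Lemma \ref{lem:norming}. When $\min\{k,\ell\}\leq\sqrt b$, the minimum in \eqref{equ:intro} equals $\min\{k,\ell\}$.
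\end{proof}

The condition $\min\{k,\ell\}\leq\sqrt b$ means that $k\leq(d/\ln^4d)^{1/3}$ or $\ln N\leq\sqrt{d/k}/\ln d$. We next leave the number of atoms unrestricted.

\begin{corollary}\label{cor:poly}
(a) There is an absolute constant $c>0$ such that, for all large $d$ and all $1\leq k\leq(d/\ln^4d)^{2/5}$, some $\Wc\subset\R^d$ with the $(k,\frac12)$-NSP needs at least $cd$ measurements for exact or $8$-stable recovery of order 1. The polytope $B_\Wc$ is $k$-neighborly, and every linear map of rank less than $cd$ sends one of its vertices into the relative interior of its image.

(b) Fix $s\geq1$ and $\rho<1$, and let $\max\{3,2s\}\leq k\leq d$. Then $O\big(\frac dk(\frac dk+\ln k)\big)$ measurements suffice for $8$-stable recovery of order $s$ for every $k$-even set in $\R^d$, and for exact recovery of order $s$ under the $(k,\rho)$-NSP. This number is $o(d)$ if $k/\sqrt d\to\infty$.
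\end{corollary}
\begin{proof}
(a) The assumption on $k$ says that $k\leq b^{2/3}$, and it forces $b\to\infty$ as $d\to\infty$. Apply Theorem \ref{thm:lower} with $\rho=1/2$, $\lambda=1/9$, and $N$ so large that $\ell\geq b$. A map $A$ of rank less than $cd$ is then not $\frac19$-norming, so $Aw\in\frac19A(B_\Wc)$ for some atom $w$. Lemmas \ref{lem:dual} and \ref{lem:norming} give the other claims.

(b) By \cite[Theorem 3.4]{Ch22}, exact recovery of order $k\geq3$ for a $k$-even set requires $m\geq\frac k{8\ln3}\ln\frac N{2k}$. Applied to $A=I$, this gives $\ln N\leq\ln(2k)+9d/k$. Now use Theorem \ref{thm:upper}.
\end{proof}

The constant 8 in (a) can be replaced by any $C_0$, with $c$ depending on $C_0$, by taking $\lambda=1/(C_0+1)$. Theorem \ref{thm:upper} shows that any set as in (a) has $\ln N=\Omega(k)$, so the large number of atoms is unavoidable.

\begin{remark}\label{rem:open}
Two gaps remain. One is the factor $\ln d$ in Corollary \ref{cor:sharp}. The other is the range $\min\{k,\ell\}>\sqrt b$. With $N$ unrestricted, our bounds place the worst case between $\min\{d,(d/k)^{5/3}\}$ and $\min\{d,(d/k)^2\}$, up to powers of $\ln d$. So the largest $k$ at which $\Omega(d)$ measurements can be necessary lies between $d^{2/5-o(1)}$ and $O(d^{1/2})$. We do not know the exponent.
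\end{remark}

\section{Appendix}
\begin{proof}[Proof of Lemma \ref{lem:dual}]
If $Wx=0$ and $y$ is a $\rho$-certificate for the signs of $x_T$, then $0=\ip y{Wx}\geq\|x_T\|_1-\rho\|x_{T^c}\|_1$.

Conversely, suppose that $(T,\xi)$ has no $\rho$-certificate. Then the compact convex set $\{v\in\R^N:v=\xi\text{ on }T,\ \|v_{T^c}\|_\infty\leq\rho\}$ misses the range of $W^T$. Separation gives $x\in\Nc(W)$ with $\sum_{j\in T}\xi_jx_j-\rho\|x_{T^c}\|_1>0$, so the NSP fails.

Finally, $\|\sum_{j\in T}\xi_jw_j\|_\Wc=|T|$ if and only if some $y$ with $\max_j|\ip y{w_j}|\leq1$ has $\sum_{j\in T}\xi_j\ip y{w_j}=|T|$. Such a $y$ is exactly a $1$-certificate.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:exp}]
By Hoeffding's inequality, (a) fails with probability at most $d^{12}\cdot2d^{-20}\leq1/d$.

For (b), let $T\subset[n]$ have $a$ elements, where $1\leq a\leq k$. Call a block \emph{crowded for $T$} if it contains $u_j$ for more than $t$ indices $j\in T\times[D]$. We claim that, except with probability $2/d$, every such $T$ has fewer than $aD/2$ of these indices in crowded blocks.

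There are at most $\nu=\lfloor aD/t\rfloor$ crowded blocks, so we may assume $\nu\geq1$. Note that $\nu\leq aD/4$ and $\nu/K\leq2^{-10}$. We take a union bound over $T$, a set of $\nu$ blocks, and a set of $aD/2$ indices. The claim fails for size $a$ with probability at most
$$n^a\Big(\frac{eK}\nu\Big)^\nu2^{aD}\Big(\frac\nu K\Big)^{aD/2}\leq n^a\big(2e^{1/4}2^{-5/2}\big)^{aD}\leq(n2^{-D})^a\leq d^{-a}.$$
Summing over $a$ proves the claim.

By the claim, some element of $T$ has $D/2$ of its vectors in blocks that are not crowded for $T$. Select those vectors, delete that element from $T$, and repeat. When a block is first used, it contains at most $t$ of the vectors that remain. So it is used at most $t$ times in total.
\end{proof}

The last lemma uses the $\varepsilon$-net theorem \cite{HW87,BEHW89}. It states that for any probability measure on $\R^\beta$ and any $0<\varepsilon\leq1/2$, some set of at most $C\beta\varepsilon^{-1}\ln(1/\varepsilon)$ points of the support meets every closed half-space of measure at least $\varepsilon$. Nasz\'odi \cite{N19} applies this theorem to polytope approximation in a similar way.

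\begin{lemma}\label{lem:cover}
Let $d\geq4$, $\beta\leq d$ and $0<\eta\leq1$. Let $U$ be a set of at most $d^6$ unit vectors in $\R^\beta$, and put $Z=\{z:|\ip zu|\leq1\text{ for all }u\in U\}$. There is a subset of $2Z$ with at most $Cd^{29/\eta^2}$ points whose convex hull contains $\{z\in Z:\eta\|z\|_2\leq1\}$. Here $C$ is an absolute constant.
\end{lemma}
\begin{proof}
Let $\gamma$ be the centered Gaussian measure with covariance $I/(14\ln d)$. Then $\gamma(Z)\geq1-2d^6d^{-7}\geq1/2$.

Fix $z\in Z$ with $\eta\|z\|_2\leq1$, and fix $y\neq0$. The set $H=\{x\in Z:\ip xy\geq0\}$ has $\gamma(H)\geq1/4$ by symmetry. Let $\phi$ be the density, with respect to $\gamma$, of the translate of $\gamma$ centered at $z$. Then $\int\phi^2\,\mathrm d\gamma=\exp(14\|z\|_2^2\ln d)\leq d^{14/\eta^2}$. By Cauchy--Schwarz,
$$\frac1{16}\leq\gamma(H)^2=\Big(\int_{z+H}\phi\,\mathrm d\gamma\Big)^2\leq d^{14/\eta^2}\,\gamma(z+H).$$

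The set $z+H$ lies in $2Z$ and in the half-space $\{x:\ip xy\geq\ip zy\}$. So, for $\gamma$ conditioned on $2Z$, this half-space has measure at least $\varepsilon=d^{-14/\eta^2}/16$. An $\varepsilon$-net meets all such half-spaces, and therefore has every such $z$ in its convex hull. It can be chosen with at most $C\beta\varepsilon^{-2}$ points.
\end{proof}

\end{document}
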